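# Competitive Individual Privacy Accounting via a Balancing Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual privacy filter gives each participant a budget and spends it on queries in their order of arrival. We ask how this compares with the best way of spending the same budgets in hindsight. For adaptively chosen linear queries, let OPT be the smallest error attainable by clipping each individual's contribution to each query separately and adding Gaussian noise, where the clipping levels are chosen for free after all data and queries are known. Online accounting in the framework of Feldman and Zrnic can be forced to have error linear in the number of individuals $n$ while OPT is constant. We give an online filter whose error is $O(\log n/\log\log n)\cdot\mathrm{OPT}$ plus a polylogarithmic term. It needs no sparsity parameter and stores one number per individual. We prove that the factor $\log n/\log\log n$ is optimal among all Rényi differentially private algorithms, including offline ones. As an application, we bound the excess risk of private gradient descent in terms of the best clipping of its realized gradients.

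## 1 Introduction

When a dataset serves many analyses, most individuals matter to only some of them. Feldman and Zrnic [FZ21] showed that privacy accounting can exploit this even when the analyses are chosen adaptively. Their individual filter charges each person for her own effect on each analysis and removes her when her budget runs out. For counting queries, it lets each person contribute $s$ times and adds noise of order $\sqrt s$, regardless of the number of queries.

This settles how much each individual may spend, but not what she should spend it on. The filter is accurate only for the individuals who are still active. A person may exhaust her budget on queries where omitting her would have changed the answer by one. She may then be missing, along with many others like her, from a query that depends on all of them.

A planner who knew the data and all future queries could omit a different small set of people from each query. We ask whether a private online algorithm can compete with this planner. There are two obstacles: the future queries are unknown, and the planner's choices depend on sensitive data. We determine their combined price up to a constant factor.

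After an overview and a discussion of related work, Section 2 defines the benchmark and Section 3 gives the composition tools. Section 4 presents the filter, Section 5 proves the lower bounds, and Section 6 treats gradient descent.

### 1.1 Overview of main results

A dataset $S=(X_1,X_2,\dots)$ has at most $n$ points. A query is a map $q_t:\mathcal X\to\mathbb R^d$ with $\|q_t(x)\|\le1$, and its value is $q_t(S)=\sum_iq_t(X_i)$.

Fix a privacy level $\kappa$. Let $\mathrm{OPT}_t$ be the least $m$ for which the contributions to the first $t$ queries can be clipped, each at its own level, so that two conditions hold. Every query loses total norm at most $m$. Every individual stays within budget $\kappa$ under Gaussian noise of standard deviation $m$.

For counting queries that are $s$-sparse in the sense of [FZ21], we have $\mathrm{OPT}_t\le\sqrt{s/(2\kappa)}$. The benchmark can be far smaller. It is $O(1/\sqrt\kappa)$ whenever the incidence graph of individuals and queries is a forest, whatever its degrees.

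**Theorem 1.1.** *Fix $n\ge16$, $k\ge1$, $\omega\ge2$ and $\kappa,\delta\in(0,1/2]$. There is an online algorithm for adaptively chosen queries with the following properties.*

1. *It is $(\alpha,\alpha\kappa)$-Rényi differentially private for all $\alpha\in(1,\omega]$, however many queries are asked.*
2. *Its answers are $a_t=q_t(S)+e_t+\sigma_tZ_t$, where $Z_t$ is a fresh standard Gaussian vector. With probability at least $1-\delta$, for all $t\le k$,*
$$\|e_t\|+\sigma_t\le O\Big(\frac{\log n}{\log\log n}\Big)(\mathrm{OPT}_t+K),\qquad K=O\Big(\omega\log\tfrac k\delta+\sqrt{\tfrac1\kappa\log n\,\log^3\tfrac k\delta}\Big).$$

The error is measured against the whole dataset, and the algorithm publishes a bound on it as it runs. The multiplicative factor cannot be improved.

**Theorem 1.2.** *Let $n$ be sufficiently large, $\kappa\le1/2$ and $\log^2n/\sqrt\kappa\le m\le\sqrt n$. Consider $n^2$ scalar queries. The smallest root-mean-square error per query that a $(2,2\kappa)$-Rényi differentially private algorithm can guarantee on all instances with $\mathrm{OPT}\le m$ is*
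$$\Theta\Big(m\,\frac{\log n}{\log\log n}\Big).$$
*The upper bound is attained online, without knowledge of $m$. The lower bound holds for counting queries given in advance.*

Section 5 contains three further results. First, OPT is within a constant factor of the optimal error of any private algorithm that is given the norms $\|q_t(X_i)\|$ in advance as upper bounds (Proposition 5.2). Second, if bias and noise are compared separately, our filter loses $O(\log n)$ in bias and $O(\sqrt{\log n})$ in noise, and nearly the latter loss is unavoidable online (Theorem 5.5). Third, no choice of online mechanisms within the accounting of [FZ21] is competitive (Proposition 5.6).

These gains have costs. The algorithm of [FZ21] is private at all Rényi orders and has no logarithmic overhead, so it remains preferable when a good value of $s$ is known. Our constants are large, and we make no empirical claims.

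### 1.2 Related work

Privacy filters are due to Rogers et al. [RRUV16], and dropping individuals who exhaust personal budgets goes back to Ebadi et al. [ESS15]. After [FZ21], individual accounting was sharpened for Gaussian noise [KTH23] and made cheaper to estimate for stochastic gradient descent [YKK+23]. These works do not optimize where a budget is spent.

The closest algorithms charge individuals only when a query exceeds a threshold. Kaplan, Mansour and Stemmer [KMS21] obtain error governed by the largest number of above-threshold queries to which one person contributes. Cohen and Lyu [CL23] generalize this as target charging, and Liu et al. [LCC+26] combine target charging with individual Rényi filters. We use this idea, along with the ex-post Rényi privacy of Ghazi et al. [GKK+25]. A threshold and a cap alone can still have error of order $n^{1/4}$ when OPT is constant (Example 2.3).

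Work on contribution bounding [AKMV19, LSZ+23] selects a cap shared by all individuals, whereas our benchmark has one level per individual and query. Nikolov, Tang and Ullman [NTU26] and Nikolov and Tang [NT26] compete online with the best factorization mechanism. That benchmark depends on the queries over the whole domain and does not adapt to the dataset.

Our exponential weights and doubling come from online load balancing [AAF+97], and the nested sets in Theorem 5.5 follow the lower bound of [ANR95]. Lemma 5.1 is a form of the fingerprinting method [BUV14, DSS+15]. Splitting a matrix into a row-bounded and a column-bounded part is classical in the study of Schur multipliers [DD07].

## 2 Preliminaries

Throughout, $n\ge16$ is a public bound on the dataset size and $\kappa\in(0,1/2]$. Norms are Euclidean and logarithms are natural. We write $S^{-i}$ for $S$ with $X_i$ deleted.

For $\alpha>1$, let $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(P/Q)^\alpha]$. An algorithm $\mathcal A$ is $(\alpha,\rho)$-Rényi differentially private (RDP) if the divergence between $\mathcal A(S)$ and $\mathcal A(S^{-i})$ is at most $\rho$ in both directions, for all $S$ and $i$ [Mir17]. For an interactive algorithm, the output is its transcript with an arbitrary analyst. By conditioning on the analyst's randomness, we may assume that the analyst is deterministic.

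Two Gaussians with covariance $\sigma^2I$ and means at distance $\Delta$ have divergence $\alpha\Delta^2/(2\sigma^2)$.

### 2.1 Clipping in hindsight

Write $r_{ti}=\|q_t(X_i)\|\in[0,1]$.

**Definition 2.1.** A *clipping* of a sequence of queries is a family of levels $u_{ti}\in[0,r_{ti}]$. It has *bias $b$ and noise $\nu$* if
$$\sum_i(r_{ti}-u_{ti})\le b\quad\text{for every }t,\qquad\sum_tu_{ti}^2\le2\kappa\nu^2\quad\text{for every }i.$$
For $g\ge1$, let $\mathrm{OPT}^g_t$ be the least $m$ such that the first $t$ queries have a clipping with bias $m$ and noise $gm$. We omit $g$ when $g=1$, and omit $t$ when all queries are meant.

If the levels were public, clipping to them and adding $N(0,\nu^2I)$ would be $(\alpha,\alpha\kappa)$-RDP and would have bias at most $b$. Note that $\mathrm{OPT}^g_t$ is nondecreasing in $t$. For adaptive queries, it is a random variable evaluated on the queries actually asked.

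**Example 2.2 (Sparse incidence graphs).** For counting queries, join $i$ to $t$ when $q_t(X_i)=1$. Suppose every subgraph has a vertex of degree at most $D$. Removing such vertices one at a time orients the edges so that all out-degrees are at most $D$. Keep the edges that leave individuals and discard the others. This shows that $\mathrm{OPT}\le\max\{D,\sqrt{D/(2\kappa)}\}$.

**Example 2.3 (A tree on which caps fail).** Take $h$ frequent individuals. Each appears in $h^2$ queries, and shares each of them with $h$ people who appear nowhere else. A final query contains exactly the frequent individuals. Then $n=h^4+h$ and the incidence graph is a tree, so $\mathrm{OPT}\le1/\sqrt{2\kappa}$.

A cap of $s\le h^2$ contributions removes all frequent individuals before the final query, causing bias $h$. A larger cap is paired with noise of order at least $h$. Leaving small queries unanswered and uncharged does not help, because every query has value at least $h$. On this instance, Theorem 1.1 gives error $O(\log^3n/\sqrt\kappa)$ with $\omega=2$ and $\delta=1/n$.

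## 3 Composition with output-dependent charges

Our filter decides what to charge after drawing the output. The following lemma justifies this. It is the ex-post filter principle of [GKK+25], proved by the supermartingale argument of [FZ21, Theorem 3.1].

**Lemma 3.1.** *Let $P,Q$ be mutually absolutely continuous laws of a sequence $o_1,\dots,o_N$. Let $P_j,Q_j$ be the conditional densities of $o_j$ given the past. Suppose that charges $\rho_j=\rho_j(o_1,\dots,o_j)$ satisfy $\sum_j\rho_j\le B$ always, and that for every past*
$$\mathbb E_{o_j\sim Q_j}\big[(P_j/Q_j)^\alpha e^{-(\alpha-1)\rho_j}\big]\le1.\tag{1}$$
*Then $D_\alpha(P\|Q)\le B$.*

*Proof.* The running product of the bracketed terms is a supermartingale under $Q$. Its final value is at least $(P/Q)^\alpha e^{-(\alpha-1)B}$ and has expectation at most one. ∎

Let $\mathrm{Coin}(y)$ be a coin that lands heads with probability $\pi(y)=e^y/(1+e^y)$. The next lemma is a Rényi form of target charging. Charging for heads alone pays for the coin, and it leaves a surplus that we will spend on a Gaussian release.

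**Lemma 3.2.** *Let $\alpha>1$ and $|y-y'|\le\varepsilon\le1/(5\alpha)$. Put $p=\pi(y)$, $p'=\pi(y')$ and $\rho=4\alpha\varepsilon^2$. Then*
$$(1-p)^\alpha(1-p')^{1-\alpha}+e^{-(\alpha-1)\rho}\,p^\alpha(p')^{1-\alpha}\le\exp\big(-\alpha(\alpha-1)\varepsilon^2p'\big).$$

*Proof.* Let $\Psi(v)=\log(1+e^v)$, $\tilde y=y'+\alpha(y-y')$ and $z=(\alpha-1)\rho\le4/25$. The left side equals
$$e^G\big(1-(1-e^{-z})\pi(\tilde y)\big),\qquad G=\Psi(\tilde y)-\alpha\Psi(y)+(\alpha-1)\Psi(y').$$
Since $\log\pi$ is 1-Lipschitz, $\pi$ is within a factor $e^{1/5}$ of $p'$ on the interval between $y'$ and $\tilde y$. On that interval $\Psi''\le\pi\le2p'$. Since $y=\frac1\alpha\tilde y+(1-\frac1\alpha)y'$, the error bound for linear interpolation gives $G\le\alpha(\alpha-1)\varepsilon^2p'$. Moreover,
$$(1-e^{-z})\pi(\tilde y)\ge ze^{-z}e^{-1/5}p'\ge zp'/2=2\alpha(\alpha-1)\varepsilon^2p'.$$
The claim follows from $1-v\le e^{-v}$. ∎

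## 4 Balancing filter

Each individual has a weight $w_i$ that grows exponentially with what she has spent. Using her contribution of norm $r_i$ increases her weight in proportion to $w_ir_i^2$. Her *price* per unit of contribution is therefore $w_ir_i$.

The filter groups individuals into tiers of similar price and ignores any tier whose sum is small. The planner cannot discard most of a large tier. Whenever the filter pays for a large tier, the planner therefore pays a comparable amount at the same prices. This keeps the total weight small, so few individuals run out of budget.

Announcing which tiers are large in every round would reveal too much. Instead, each tier flips a coin that rarely lands heads, and its members are charged only on heads. One more coin monitors the total weight and doubles the current guess $m$ of OPT when needed.

In addition to $n,k,\omega,\kappa,\delta$, fix $g\ge1$ and a tier width $\lambda\ge2$. Set
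$$\Lambda=\log\frac{2k}\delta,\qquad\beta=5\omega+36\sqrt{\frac{\Lambda\log n}\kappa},\qquad K=2\beta\Lambda,\qquad\eta=\frac{40\log n}{\kappa\beta^2},\qquad L=\Big\lceil\frac{5\log n}{\log\lambda}\Big\rceil.$$
Then $\Lambda>1$, $\beta\ge10$ and $\eta\le1/(32\Lambda)$.

Let $\mathrm{sh}_m(v)$ be $v$ minus its projection onto the centered ball of radius $3m$. This map vanishes on the ball and moves every point by at most $3m$. It is 1-Lipschitz because projections onto convex sets are firmly nonexpansive.

> **Algorithm 1: Linear queries with the balancing filter**
>
> Initialize $m=K$ and $w_i=1/n$ for every $i$. On receiving $q_t$, set $\sigma=80\lambda gm\sqrt{\log n}$ and $\gamma=\beta^2/\sigma^2$. If $m\ge n$, answer with a sample from $N(0,\sigma^2I)$. Otherwise:
>
> 1. For $c=1,\dots,L$, let $T_c=\{i:\ w_i\le1,\ \lambda^{-c}<w_ir_{ti}\le\lambda^{1-c}\}$ and $V_c=\sum_{i\in T_c}q_t(X_i)$.
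> 2. Publish $a_t=\sum_c\mathrm{sh}_m(V_c)+N(0,\sigma^2I)$.
> 3. For each $c$, publish $\mathrm{Coin}\big(\log\gamma-(3m-\|V_c\|)_+/\beta\big)$. On heads, set $w_i\leftarrow(1+\eta r_{ti}^2)w_i$ for all $i\in T_c$.
> 4. With $W=\sum_iw_i$, publish $\mathrm{Coin}\big((W-2K)/(2\beta)\big)$. On heads, set $m\leftarrow2m$ and $w_i\leftarrow w_i/8$ for all $i$.

Since $m\ge K$, we always have $\gamma\le1/2$. The guess is doubled only while $m<n$, so there are at most $\log_2n$ doublings. A weight grows only when it is at most one. Hence, on every execution,
$$n^{-4}\le w_i\le2.\tag{2}$$

### 4.1 Privacy

**Theorem 4.1.** *For any number of rounds, Algorithm 1 is $(\alpha,\alpha\kappa)$-RDP for all $\alpha\in(1,\omega]$.*

*Proof.* Let $P,Q$ be the transcript laws on $S$ and $S^{-i}$, in either order. The guess $m$ is a function of the transcript. Each person's weight and tier are functions of the transcript and her own data. Given the past, the two executions therefore differ only in the presence of $X_i$. We define her weight and tier by the same recursion when she is absent.

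We apply Lemma 3.1, treating steps 2–3 as one release and step 4 as another. Rounds with $m\ge n$ have no charge.

*Steps 2–3.* If $i$ is in no tier, the two conditional laws agree and we charge nothing. Otherwise, let $c$ be her tier and $\varepsilon=r_{ti}/\beta\le1/(5\alpha)$. We charge $4\alpha\varepsilon^2$ if coin $c$ lands heads, and nothing otherwise.

The answer and the coins are conditionally independent, and only the answer and coin $c$ depend on her presence. The two arguments of that coin differ by at most $\varepsilon$. The two Gaussian means differ by some $\Delta\le r_{ti}$. By Lemma 3.2, the left side of (1) is at most
$$\exp\Big(\alpha(\alpha-1)\Big(\frac{\Delta^2}{2\sigma^2}-\varepsilon^2p'\Big)\Big),$$
where $p'$ is the probability of heads under $Q$.

If $\Delta=0$, this is at most one. If $\Delta>0$, then $\|V_c\|>3m$ on at least one of the datasets, and there the coin's argument is $\log\gamma$. Thus
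$$p'\ge\pi(\log\gamma-\tfrac1{10})\ge e^{-1/10}\frac\gamma{1+\gamma}\ge\frac\gamma2.$$
It follows that $\varepsilon^2p'\ge r_{ti}^2/(2\sigma^2)$, and (1) holds again.

*Step 4.* By (2), the two arguments differ by at most $1/\beta$. By Lemma 3.2, charging $4\alpha/\beta^2$ on heads satisfies (1).

*Total charge.* Let $H$ be the set of rounds in which $i$ is charged in step 3. Her weight starts at $1/n$, is divided by at most $n^3$ in total, and stays at most 2. Hence $\prod_{t\in H}(1+\eta r_{ti}^2)\le2n^4$. Using $\log(1+v)\ge v/2$ on $[0,1]$, we get $\sum_{t\in H}r_{ti}^2\le9\log n/\eta$. The total charge is therefore at most
$$\frac{4\alpha}{\beta^2}\Big(\frac{9\log n}\eta+\log_2n\Big)\le\frac{40\alpha\log n}{\beta^2\eta}=\alpha\kappa.\qquad∎$$

### 4.2 Accuracy

Let $m_t$ and $\sigma_t=80\lambda gm_t\sqrt{\log n}$ be the values used to answer $q_t$. Define $e_t$ by $a_t=q_t(S)+e_t+\sigma_tZ_t$, where $\sigma_tZ_t$ is the added noise. The triangle inequality gives $\|e_t\|\le n$ on every execution.

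**Theorem 4.2.** *For every dataset and analyst, with probability at least $1-\delta$, for all $t\le k$,*
$$\|e_t\|\le(3L+4)m_t\qquad\text{and}\qquad m_t\le\max\{K,\,2\,\mathrm{OPT}^g_t\}.$$

*Proof.* Call a maximal run of rounds with the same $m_t$ a *phase*.

*The total weight stays small.* Except with probability $ke^{-\Lambda}=\delta/2$, in the first $k$ rounds the coin of step 4 lands heads whenever $W\ge3K$ and tails whenever $W\le K$.

On this event, every round starts with $W<3K$ and every phase starts with $W\le K/2$. Indeed, initially $W\le1$. If a round starts with $W<3K$, then $W<4K$ after step 3. Tails implies $W<3K$, and heads brings $W$ below $K/2$.

*Bias.* If $m_t\ge n$, the bound is immediate. Otherwise, shrinking the tier sums costs at most $3m_tL$. Fewer than $3K$ individuals have weight above one. Any other individual outside the tiers has $w_ir_{ti}\le\lambda^{-L}\le n^{-5}$, so $r_{ti}\le1/n$ by (2). Hence
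$$\|e_t\|\le3m_tL+3K+1\le(3L+4)m_t.$$

*Concentration.* If round $t$ starts with $W<3K$ and $m_t<n$, let $Y_t$ be the increase of $W$ in step 3 divided by $3K\eta$. Otherwise, let $Y_t=0$. Then $Y_t\in[0,1]$. Let $\bar Y_t$ be its expectation given the earlier rounds.

Since $2^Y\le1+Y$ on $[0,1]$, the process $\exp\sum_{j=t_0}^t(Y_j\log2-\bar Y_j)$ is a supermartingale in $t$ for each fixed $t_0$. Ville's inequality and a union bound over $t_0$ show that, except with probability $\delta/2$,
$$\sum_{j=t_0}^t(Y_j\log2-\bar Y_j)<\Lambda\qquad\text{for all }t_0\le t\le k.\tag{3}$$

*A sufficient guess is never doubled.* Assume both good events. Suppose that a phase with guess $m$ starts in round $t_0$ and ends with a doubling in round $t\le k$, although $\mathrm{OPT}^g_t\le m$. The total weight rose from at most $K/2$ to more than $K$, so
$$\sum_{j=t_0}^tY_j>\frac1{6\eta}.\tag{4}$$
Fix a clipping $u$ of the first $t$ queries with bias $m$ and noise $gm$. The rest of the argument is deterministic, so $u$ may depend on the entire execution.

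Consider round $j$ of the phase. Let $w_{ji}$ be the weights at its start, and let $p_c$ be the probability that the coin of tier $c$ lands heads. Then
$$\bar Y_j=\frac1{3K}\sum_cp_c\sum_{i\in T_c}w_{ji}r_{ji}^2.$$
If $\|V_c\|\le2m$, then $p_c\le e^{-m/\beta}\le e^{-2\Lambda}$. Over the whole phase, such tiers contribute at most $ke^{-2\Lambda}\le1$ to $\sum_j\bar Y_j$.

If $\|V_c\|>2m$, we use $p_c\le\gamma$. In this case $\sum_{T_c}r_{ji}>2m$, while the clipping discards at most $m$. Thus $\sum_{T_c}r_{ji}\le2\sum_{T_c}u_{ji}$. By the definition of the tier,
$$\sum_{T_c}w_{ji}r_{ji}^2\le\lambda^{1-c}\sum_{T_c}r_{ji}\le2\lambda^{1-c}\sum_{T_c}u_{ji}\le2\lambda\sum_{T_c}w_{ji}r_{ji}u_{ji}.$$
The Cauchy–Schwarz inequality then gives
$$\sum_{T_c}w_{ji}r_{ji}^2\le4\lambda^2\sum_{T_c}w_{ji}u_{ji}^2.$$
Weights do not decrease within a phase, so $w_{ji}\le w_{ti}$. Also $\sum_iw_{ti}<3K$. Therefore
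$$\sum_{j=t_0}^t\bar Y_j\le1+\frac{4\lambda^2\gamma}{3K}\sum_iw_{ti}\sum_{j\le t}u_{ji}^2\le1+8\lambda^2\gamma\kappa g^2m^2=1+\frac1{20\eta}.$$
Together with (4), this shows that the sum in (3) exceeds
$$\Big(\frac{\log2}6-\frac1{20}\Big)\frac1\eta-1\ge\frac1{16\eta}-1\ge2\Lambda-1>\Lambda,$$
a contradiction. So $m$ is doubled in round $t$ only if $m<\mathrm{OPT}^g_t$. The bound on $m_t$ follows because $\mathrm{OPT}^g_t$ is nondecreasing. ∎

Theorem 1.1 follows by taking $g=1$ and $\lambda=\max\{2,(\log n)^{1/4}\}$. Then $L=O(\log n/\log\log n)$ and $\sigma_t=O(m_t\log^{3/4}n)$.

For the upper bound in Theorem 1.2, also take $\omega=2$, $k=n^2$ and $\delta=n^{-2}$. Then $K=O(\log^2n/\sqrt\kappa)=O(m)$. Since $m_t\le\max\{K,2n\}$ and $\|e_t\|\le n$ always, the failure event does not change the order of the mean squared error.

## 5 Lower bounds

In this section $\mathcal X=[n]\times[0,1]^k$ and $q_t(i,x)=x_t$. A dataset is thus a matrix with a row for each query and a labeled column for each individual. The *error* of an algorithm on a class $\mathcal D$ of datasets is
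$$\mathcal E=\sup_{S\in\mathcal D}\max_t\big(\mathbb E(a_t-q_t(S))^2\big)^{1/2}.$$
Truncating the answers preserves privacy and does not increase the error, so we assume $a_t\in[0,n]$. An algorithm is *online* if the law of its first $t$ answers depends only on the first $t$ rows.

### 5.1 Privacy bounds influence

We use random datasets of the following form. Fix a matrix $(r_{ti})$ with entries in $[0,1]$. Draw independent vectors $\mu_1,\dots,\mu_k$ with entries in $[0,1]$, and then draw independent bits $\xi_{ti}$ with means $\mu_{ti}$. The dataset $S$ has entries $r_{ti}\xi_{ti}$.

Let $F_t(\mu)$ be the expectation of $a_t$ when $\mu_t$ is replaced by the fixed vector $\mu$. This is a multilinear polynomial in $\mu$.

**Lemma 5.1.** *Let $\mathcal A$ be $(2,2\kappa)$-RDP, with error $\mathcal E$ on a class $\mathcal D$ that is closed under deleting individuals. Suppose $\Pr[S\notin\mathcal D\mid\mu_t=\mu]\le\zeta$ for every $t$ and every possible value $\mu$ of $\mu_t$. Put $\bar{\mathcal E}^2=\mathcal E^2+n^2\zeta$. Then, for all such $t,\mu$ and all $i$,*
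$$\Big|F_t(\mu)-\sum_jr_{tj}\mu_j\Big|\le\bar{\mathcal E},\tag{5}$$
$$\sum_t\mathbb E\big[\mu_{ti}(1-\mu_{ti})\,(\partial_iF_t(\mu_t))^2\big]\le4\kappa\bar{\mathcal E}^2.\tag{6}$$

*Proof.* Given $\mu_t$, the mean squared error of $a_t$ is at most $\bar{\mathcal E}^2$ on both $S$ and $S^{-i}$. This implies (5).

Let $I$ denote the left side of (6), and define
$$\Phi(a)=\sum_t\partial_iF_t(\mu_t)\,(\xi_{ti}-\mu_{ti})\,\big(a_t-q_t(S^{-i})\big).$$
For $a=\mathcal A(S)$, we have $\mathbb E[(\xi_{ti}-\mu_{ti})a_t\mid\mu_t]=\mu_{ti}(1-\mu_{ti})\partial_iF_t(\mu_t)$. The terms involving $q_t(S^{-i})$ have mean zero. Thus $\mathbb E\Phi(\mathcal A(S))=I$.

Given all the $\mu_t$, $S^{-i}$ and $\mathcal A(S^{-i})$, the variables $\xi_{ti}-\mu_{ti}$ are independent and centered. Hence $\Phi(\mathcal A(S^{-i}))$ has mean zero and second moment at most $\bar{\mathcal E}^2I$.

For each fixed $S$, privacy gives $\chi^2(\mathcal A(S)\|\mathcal A(S^{-i}))\le e^{2\kappa}-1\le4\kappa$. Apply Cauchy–Schwarz conditionally on all the $\mu_t$ and $\xi_{tj}$, and then Jensen's inequality. This yields $I\le(4\kappa\bar{\mathcal E}^2I)^{1/2}$, which is (6). ∎

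### 5.2 The benchmark is optimal when the norms are known

**Proposition 5.2.** *Fix a matrix $r\in[0,1]^{k\times n}$ with benchmark $\mathrm{OPT}$. Let $\mathcal D$ contain the datasets obtained from $r$ by zeroing entries and deleting individuals. The optimal error of a $(2,2\kappa)$-RDP algorithm on $\mathcal D$ lies between $\mathrm{OPT}/4$ and $\sqrt2\,\mathrm{OPT}$.*

*Proof.* For the upper bound, clip at the levels that are optimal for $r$ and add Gaussian noise of standard deviation OPT.

For the lower bound, suppose that $m=4\mathcal E<\mathrm{OPT}$. Consider the matrices that are entrywise at most $U+V$, where the columns of $U$ have $\ell_2$-norm at most $\sqrt{2\kappa}\,m$ and the rows of $V$ have $\ell_1$-norm at most $m$. This set is closed and convex. It excludes $r$, since otherwise $u_{ti}=\min\{r_{ti},|U_{ti}|\}$ would have bias and noise $m$. Separation therefore gives a matrix $z\ge0$ with
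$$\sum_{t,i}z_{ti}r_{ti}>\sqrt{2\kappa}\,m\sum_i\Big(\sum_tz_{ti}^2\Big)^{1/2}+m\sum_ty_t,\qquad y_t=\max_iz_{ti}.\tag{7}$$

Take $\mu_{ti}=\frac12+p_tz_{ti}/y_t$, where the $p_t$ are independent and uniform on $[-\frac14,\frac14]$, and $0/0=0$. Lemma 5.1 applies with $\zeta=0$. Integrating the derivative of $F_t$ in $p_t$, and using (5) at both endpoints, gives
$$\sum_iz_{ti}\,\mathbb E\,\partial_iF_t(\mu_t)\ge\sum_iz_{ti}r_{ti}-my_t.$$
Since $\mu_{ti}(1-\mu_{ti})\ge3/16$, inequality (6) gives $\sum_t(\mathbb E\,\partial_iF_t(\mu_t))^2\le\frac{64}3\kappa\mathcal E^2\le2\kappa m^2$. Summing the last display over $t$ and applying Cauchy–Schwarz contradicts (7). ∎

### 5.3 The price of secret norms

Let $\mathcal D(b,\nu)$ be the class of 0/1 datasets that have a clipping with bias $b$ and noise $\nu$. It is closed under deletion. In the next two constructions all $r_{ti}$ equal one, and we verify membership in this class as follows.

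**Fact 5.3.** *Let $8\log n/\sqrt\kappa\le b\le\nu$ and $k\le n^2$. In each row $t$, declare some individuals exempt, as a function of $\mu_t$. Suppose that*
$$\sum_{i\text{ exempt in }t}\mu_{ti}\le\frac b6\ \text{ always},\qquad\sum_t\mathbb E\big[\mu_{ti}\mathbf 1\{i\text{ not exempt in }t\}\big]\le\frac{\kappa\nu^2}6\ \text{ for all }i.$$
*Then Lemma 5.1 applies to $\mathcal D(b,\nu)$ with $\zeta=n^{-2}$, so $\bar{\mathcal E}\le\mathcal E+1$.*

*Proof.* Discard the exempt entries and keep the rest. By the Chernoff bound, a sum of independent bits with mean at most $v/6$ exceeds $v$ with probability at most $2^{-v}$. Condition on one $\mu_t$. Its row adds at most $1\le\kappa\nu^2$ to each column sum, and the other rows are unaffected. The clipping therefore fails with probability at most $k2^{-b}+n2^{-\kappa\nu^2}\le n^{-2}$. ∎

**Theorem 5.4.** *Let $n$ be sufficiently large and $8\log n/\sqrt\kappa\le m\le\sqrt n$. For some $k\le n^2$, every $(2,2\kappa)$-RDP algorithm has error $\Omega(m\log n/\log\log n)$ on $\mathcal D(m,m)$.*

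We build up a query by adding people from smaller and smaller groups. Each group is so often the last one added that privacy forbids the answer to respond to it. The answer then barely changes along the whole path, although the planner discards only one group per query.

*Proof.* Put $M=\lfloor\log n/(4\log\log n)\rfloor$, $R=16M^2$ and $h=m/6$. Take disjoint groups $G_1,\dots,G_M$ of sizes $n_j=\lceil m\rceil R^{M-j}$. Since $R\le\log^2n$, their total size satisfies $N\le mR^M\le n$. Let $k=\lfloor\kappa mRN/2\rfloor\le n^2$. Then
$$\kappa mR/4\le k/N\le\kappa mR/2.$$
For $j\in[M]$ and $p\in[0,1]$, define
$$\mu(j,p)_i=\begin{cases}h/n_l&i\in G_l,\ l<j,\\p^2h/n_j&i\in G_j,\\0&i\in G_l,\ l>j.\end{cases}$$
All these entries are at most $1/6$. In each row independently, choose $j$ with probability $n_j/N$, choose $p$ uniformly, and let $\mu_t=\mu(j,p)$.

Exempt the last group on which $\mu_t$ is nonzero. The exempt means sum to at most $h$. For $i\in G_j$, the second sum in Fact 5.3 is at most
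$$k\,\frac h{n_j}\sum_{l>j}\frac{n_l}N\le\frac{2hk}{RN}\le\frac{\kappa m^2}6.$$
So Fact 5.3 applies.

For $i\in G_j$, retain in (6) only the event that the row chooses $j$. This gives
$$\frac1k\sum_t\mathbb E_p\big[p^2(\partial_iF_t(\mu(j,p)))^2\big]\le\frac65\cdot\frac N{kh}\cdot4\kappa\bar{\mathcal E}^2\le\frac{116\,\bar{\mathcal E}^2}{m^2R}.$$
Let $f(j,p)=\frac1k\sum_tF_t(\mu(j,p))$. By the chain rule and Cauchy–Schwarz,
$$f(j,1)-f(j,0)=\frac{2h}{n_jk}\sum_{i\in G_j}\sum_t\mathbb E_p\big[p\,\partial_iF_t(\mu(j,p))\big]\le\frac{4\bar{\mathcal E}}{\sqrt R}=\frac{\bar{\mathcal E}}M.$$
Since $\mu(j,1)=\mu(j+1,0)$, these increments telescope to $f(M,1)-f(1,0)\le\bar{\mathcal E}$. By (5), the same difference is at least $Mh-2\bar{\mathcal E}$. Hence $\mathcal E+1\ge\bar{\mathcal E}\ge Mm/18$. ∎

Appending zero rows brings the number of queries to $n^2$ and completes the proof of Theorem 1.2.

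### 5.4 The price of unknown future queries

With $\lambda=2$, $g=\nu/b$ and $\delta=n^{-2}$, Algorithm 1 has error $O(b\log n+\nu\sqrt{\log n})$ on $\mathcal D(b,\nu)$ whenever $\nu\ge b\ge K$. When $\nu=b\log n$, the noise term dominates. The next theorem shows that it is then optimal online up to a factor $O(\sqrt{\log\log n})$. We do not close this remaining gap.

**Theorem 5.5.** *Let $n$ be sufficiently large and $8\log n/\sqrt\kappa\le b\le\nu\le\sqrt n$. For some $k\le n^2$, every online $(2,2\kappa)$-RDP algorithm has error*
$$\Omega\left(\nu\sqrt{\frac{\log n}{\log((\nu/b)\log n)}}\right)$$
*on $\mathcal D(b,\nu)$.*

*Proof.* Put $R=\lceil(\nu/b)\log n\rceil$, $M=\lfloor\log(n/\lceil b\rceil)/\log R\rfloor$ and $h=Rb/6$. Then $1\le M\le\log n$ and $M=\Omega(\log n/\log R)$. Take a chain of sets $C_1\supset\dots\supset C_{M+1}$ of sizes $n_j=\lceil b\rceil R^{M+1-j}$, with $C_1=[n_1]$.

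The rows arrive in $M$ blocks. Block $j$ has $k_j=\lfloor\kappa\nu^2n_j/(6h)\rfloor$ rows. Each of them draws $p$ uniformly from $[0,1]$ and has means $p^2h/n_j\le1/6$ on $C_j$ and zero elsewhere. We have $\sum_jk_j\le n^2$ and
$$\kappa\nu^2/12\le k_jh/n_j\le\kappa\nu^2/6.$$
In block $j$, exempt $C_{j+1}$, whose means sum to at most $h/R=b/6$. Each individual has non-exempt contributions in at most one block. So Fact 5.3 applies to every fixed chain.

If $\bar{\mathcal E}>h/4\ge\nu\log n/24$, we are done. Otherwise, for each row $t$ in block $j$, (5) and the chain rule give
$$\frac h2\le\frac{2h}{n_j}\sum_{i\in C_j}\mathbb E_p[p\,\partial_iF_t(\mu_t)],\qquad\text{and hence}\qquad\frac1{n_j}\sum_{i\in C_j}\mathbb E_p[p^2(\partial_iF_t(\mu_t))^2]\ge\frac1{16}.$$

Now choose the chain uniformly at random, and choose $i$ uniformly in $C_{M+1}$. Since the algorithm is online, $F_t$ depends on the chain only through $C_1,\dots,C_j$. Given these sets, $i$ is uniform in $C_j$. Averaging (6) therefore gives
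$$4\kappa\bar{\mathcal E}^2\ge\sum_{j=1}^Mk_j\cdot\frac56\cdot\frac h{n_j}\cdot\frac1{16}\ge\frac{5M\kappa\nu^2}{1152}.$$
Thus $\mathcal E+1\ge\nu\sqrt M/31$. ∎

### 5.5 Charges fixed before the output do not suffice

In [FZ21], the charge $\rho_t(x)$ of a point $x$ in round $t$ is the largest Rényi divergence that deleting $x$ can cause in the $t$-th mechanism, given the past reports. The maximum is over both directions and all datasets of size at most $n$ containing $x$. Their individual filter ensures that, on every input, the filtered mechanisms satisfy
$$\sum_t\rho_t(X_i)\le B\quad\text{almost surely, for all }i.\tag{8}$$

**Proposition 5.6.** *Consider any adaptive composition that satisfies (8) at some order $\alpha\ge1$, and whose $t$-th mechanism reads only the first $t$ rows and includes $a_t$ in its report. If $k\ge4n^3B$, it has error at least $n/4$ on some 0/1 dataset with $\mathrm{OPT}\le1/\sqrt{2\kappa}$.*

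*Proof.* Take $n$ individuals, and independently place a single 1 at a uniformly random position in each row. For $v\in\{0,1\}$, let $\rho^v_{ti}$ be the charge of individual $i$ in round $t$ if her $t$-th entry were $v$. It is determined by the earlier rows and reports, so it is independent of row $t$. Each value of $v$ has probability at least $1/n$. By (8), some round $t$ therefore satisfies
$$\sum_i\mathbb E[\rho^0_{ti}+\rho^1_{ti}]\le n^2B/k.$$

Form $S^v$ by keeping the first $t-1$ rows, filling row $t$ with $v$, and setting later rows to zero. Discarding the first $t-1$ rows and keeping row $t$ shows that $S^v$ has $\mathrm{OPT}\le1/\sqrt{2\kappa}$.

The first $t-1$ reports have the same law on $S^0$ and $S^1$. Deleting individuals one at a time connects each $S^v$ to the empty dataset. By Pinsker's inequality, the expected total variation distance between the two conditional laws of $a_t$ is thus at most
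$$\mathbb E\sum_{i,v}\sqrt{\rho^v_{ti}/2}\le\sqrt{n^3B/k}\le\tfrac12.$$
Fix earlier rows for which this bound holds. The true answers are $0$ and $n$. On one of the two datasets, the answer is therefore off by at least $n/2$ with probability at least $1/4$. ∎

## 6 Private gradient descent with the balancing filter

Let $\ell(\theta;x)$ be convex in $\theta$, with subgradients of norm at most one on a compact convex set $\Theta\subset\mathbb R^d$ of diameter $D$. For a dataset of size $n$, write $\mathcal L(\theta)=\frac1n\sum_i\ell(\theta;X_i)$.

Fix $k\ge d$, and run Algorithm 1 with $g=\sqrt{k/d}$, $\lambda=2$ and $\delta=1/n$ on the queries $q_t=\nabla\ell(\theta_t;\cdot)$. Starting from any $\theta_1\in\Theta$, update
$$\theta_{t+1}=\Pi_\Theta\Big(\theta_t-h_t\frac{a_t}n\Big),\qquad h_t=\frac D{G_t\sqrt k},\qquad G_t=1+\frac{\sqrt d\,\sigma_t}n,$$
where $\Pi_\Theta$ is the projection onto $\Theta$. The step sizes are functions of the transcript, so privacy follows from Theorem 4.1.

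**Corollary 6.1.** *The average $\bar\theta$ of $\theta_1,\dots,\theta_k$ satisfies*
$$\mathbb E\mathcal L(\bar\theta)-\min_\Theta\mathcal L=O\Big(\frac D{\sqrt k}+\frac{D\log n}n\big(\mathbb E\,\mathrm{OPT}^g_k+K\big)\Big).$$

*Proof.* The sequence $G_t$ is nondecreasing, and $G_t$ is determined before round $t$. The conditional mean of $a_t$ has norm at most $n$, so the conditional second moment of $\|a_t/n\|$ is at most $G_t^2$. For a minimizer $\theta^*$, the regret bound for projected gradient descent with nonincreasing steps [Zin03] states that
$$\sum_t\langle a_t/n,\theta_t-\theta^*\rangle\le\frac{D^2}{2h_k}+\frac12\sum_th_t\|a_t/n\|^2.$$
The right side has expectation at most $D\sqrt k\,\mathbb EG_k$. Since the Gaussian noise is conditionally centered, convexity bounds the excess risk by
$$\frac{D\,\mathbb EG_k}{\sqrt k}+\frac Dn\,\mathbb E\max_t\|e_t\|.$$
Finally, $\sqrt{d/k}\,\sigma_k=160m_k\sqrt{\log n}$. Apply Theorem 4.2, and use $m_k\le K+2n$ and $\|e_t\|\le n$ on its failure event. ∎

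Clipping nothing shows that $\mathrm{OPT}^g_k\le\sqrt{d/(2\kappa)}$. Apart from $K$, the privacy term is therefore always within $O(\log n)$ of the usual $D\sqrt{d/\kappa}/n$. The same run also competes with every other clipping of its realized gradients, including those with a separate threshold for each example at each step.
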